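# The Number of Indices in Large Deviations of Multivariate Gaussian Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition the component-wise maximum of $n$ i.i.d. centred Gaussian vectors to exceed $a_nu$, where $u$ is a fixed positive vector and $n\to\infty$. We ask how many different observations attain the coordinate maxima when the covariance matrix has rank at most $r$ and the number of coordinates is fixed but arbitrary. When $a_n\gg\sqrt{\log n}$ and $r\ge2$, their number is $O(r^2\log r)$ with conditional probability tending to one. When $a_n=\sqrt{\log n}$, $r\geq 3$, and every standardized threshold is at least $\sqrt{2(1+\varepsilon)}$, the bound is $O(r^2\log r+r/\varepsilon)$. The constants are absolute. Both orders, including the logarithm, are attained by suitable covariance matrices and thresholds.

## 1. Introduction

Gaussian models of queueing networks and other large systems often track many linear functionals of a few underlying quantities. With such models in mind, we ask how many observations are responsible when all these functionals have unusually large maxima. Let $X_1,X_2,\ldots$ be i.i.d. centred Gaussian vectors in $\mathbb R^d$, with covariance matrix $\Sigma$ and marginal standard deviations $\sigma^{(j)}>0$. Write $\bar X_n$ for the component-wise maximum of the first $n$ of them, and let
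$$N_n:=\#\Big\{\arg\max_{i\le n}X_i^{(j)}\colon 1\le j\le d\Big\}$$
be the number of indices that contribute to it. We study $N_n$ given the tail event $\{\bar X_n>a_nu\}$, where $u\in(0,\infty)^d$, as $n\to\infty$ with $d,\Sigma,u$ fixed.

For $d=2$, van der Hofstad and Honnappa [6] studied when this event is produced by one index and when by two. Our question is what becomes of this dichotomy when coordinates are added but the *rank* of $\Sigma$ stays at most $r$. Without conditioning, the rank imposes no bound. Even for $r=2$, asymptotic independence [13] gives $\mathbb P(N_n=d)\to1$ as long as no two coordinates are perfectly correlated. Under the conditioning the rank does impose a bound, and we find its order in the two regimes of [6]. Throughout, $c$ and $C$ are positive absolute constants.

<u>Case 1: The right scale.</u> Let $a_n=\sqrt{\log n}$ and $r\ge3$, and suppose that $u^{(j)}\ge\sqrt{2(1+\varepsilon)}\,\sigma^{(j)}$ for all $j$ and some $\varepsilon>0$. Theorem 1 shows that
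$$\lim_{n\to\infty}\mathbb P\big(N_n\le C(r^2\log r+r/\varepsilon)\mid\bar X_n>a_nu\big)=1.\tag{1}$$
It also shows that, for every such $r$ and $\varepsilon$, this order is attained by some $d$, $\Sigma$ and $u$. The term $r/\varepsilon$ is entropic. Each new index can be chosen in about $n$ ways, so an observation that barely exceeds the typical maximum is cheap.

<u>Case 2: Larger scales.</u> Let $a_n\gg\sqrt{\log n}$ and $r\ge2$. Theorem 2 shows that, for every $u\in(0,\infty)^d$,
$$\lim_{n\to\infty}\mathbb P\big(N_n\le Cr^2\log r\mid\bar X_n>a_nu\big)=1,\tag{2}$$
and that this order is again attained.

Behind both results is the problem of meeting given half-spaces in $\mathbb R^r$ by points with the least sum of squared norms. A solution has $O(r^2)$ points of any one order of magnitude, but it can involve many orders of magnitude. We show that those separated by factors of order $\sqrt r$ must share a single budget of $O(r^2)$ points, which gives the upper bound. In the other direction, Theorem 3 constructs a set with about $\log r$ layers of about $r^2$ points each, which is the unique cheapest way of enclosing its own convex hull.

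<u>Related Literature.</u> The partition of the coordinates according to their maximizing index is called the hitting scenario in extreme value theory. Dombry, Ribatet and Stoev [3] study it without conditioning on a rare event.

Large deviations of $\bar X_n$ for general $d$ are considered in [8], whose recent erratum expresses the rate as an optimum over partitions. Honnappa [7] proves such a formula at the right scale, as a consequence of a large deviations principle for sample clouds. He also shows that the conditioned cloud concentrates near the minimizers of the rate. At the right scale, our Lemma 1 is a variant of these results, and we include its short proof to cover both regimes. It is noted in [7] that the number of outlying points is at most the rate divided by the least cost of one point. That bound depends on the sizes of the thresholds. We know of no earlier bound in terms of the rank alone.

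The geometric problem is related to the vertex index of Bezdek and Litvak [2], which minimizes a sum of norms of vertices over enclosing polytopes. Ivanov [9] discusses a quadratic version for the ball. Those works estimate the optimal *value*, whereas we count the points of an *optimizer*. Gluskin and Litvak [5] applied the sparsification theorem of [1] to the vertex index, and we use that theorem for a similar purpose. Our count of layers is a robust form of Rankin's bound for obtuse vectors [11]. The use of random vertices and a union bound over a net goes back to Gluskin [4]. Projecting a random vector onto an intersection of slabs is an idea from discrepancy theory; see Rothvoss [12].

We do not determine the exact maximal count, even for $r=2$. The number of coordinates in our $r^2\log r$ example comes from a compactness argument, and we do not know how small it can be made.

<u>Notations and Setting.</u> Inequalities between vectors are coordinate-wise, $|x|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. For a finite set $Y\subset\mathbb R^r$, let
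$$\mathcal E(Y):=\sum_{y\in Y}|y|^2,\qquad \operatorname{co}(Y):=\operatorname{conv}(Y\cup\{0\}).$$
Since $\Sigma$ has rank at most $r$, we may assume that $X_i^{(j)}=\sigma^{(j)}\langle\theta_j,Z_i\rangle$, with unit vectors $\theta_j\in\mathbb R^r$ and i.i.d. standard Gaussian vectors $Z_i\in\mathbb R^r$. Put
$$h_j:=u^{(j)}/\sigma^{(j)},\qquad H_j:=\{x\in\mathbb R^r\colon\langle\theta_j,x\rangle\ge h_j\}.$$
Every finite family of closed half-spaces that avoid the origin arises in this way.

Let $\kappa=1$ in Case 1 and $\kappa=0$ in Case 2. In both cases $h_j^2>2\kappa$ for all $j$. A *transversal* is a finite subset of $\bigcup_jH_j$ that meets every $H_j$. It is *optimal* if, among transversals, it minimizes
$$\operatorname{cost}(Y):=\sum_{y\in Y}\big(\tfrac12|y|^2-\kappa\big).$$
Every point of a transversal has positive cost.

## 2. Right Scale Count

We first reduce the problem to counting the points of an optimal transversal. Lemmas 1 and 2 hold for both values of $\kappa$.

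**Lemma 1** (Indices and optimal transversals). *Optimal transversals exist. Given $\{\bar X_n>a_nu\}$, the probability that $N_n$ is the cardinality of some optimal transversal tends to one.*

*Proof.* For $k\le d$, let $\mathcal T_k\subset(\mathbb R^r)^k$ be the closed set of tuples whose entries form a transversal, with repetitions allowed. Define
$$I_k:=\min_{\mathcal T_k}\sum_{i=1}^k\big(\tfrac12|x_i|^2-\kappa\big),\qquad I:=\min_{k\le d}I_k,\tag{3}$$
where $\min\emptyset=\infty$. Every transversal contains one with at most $d$ points, and every point has positive cost. Hence $I$ is the least cost of a transversal, and a tuple attaining $I$ has distinct entries.

If $N_n=k$ and $\bar X_n>a_nu$, then the vectors $Z_i/a_n$ at the $k$ maximizing indices form an element of $\mathcal T_k$. Thus $I_k<\infty$, and
$$\mathbb P(N_n=k,\bar X_n>a_nu)\le n^k\,\mathbb P\big(\chi^2_{rk}\ge2a_n^2(I_k+\kappa k)\big)=e^{-a_n^2(I_k+o(1))}.\tag{4}$$

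Next, let $\{x_1,\ldots,x_k\}$ be optimal and let $\delta>0$. Choose disjoint open balls $U_i$, centred at $(1+\delta)x_i$, such that $U_i$ lies in every $H_j$ that contains $x_i$. Then $p_i:=\mathbb P(Z_1/a_n\in U_i)$ satisfies $np_i\to0$ and
$$p_i\ge\exp\big\{-a_n^2\big((1+\delta)^2|x_i|^2/2+o(1)\big)\big\}.$$
The tail event occurs if each ball contains exactly one scaled observation, and this has probability $(1+o(1))\prod_inp_i$. Letting $\delta\downarrow0$ gives $\mathbb P(\bar X_n>a_nu)\ge e^{-a_n^2(I+o(1))}$. By (4), the values of $k$ with $I_k>I$ have vanishing conditional probability. ∎

**Lemma 2** (Optimality conditions). *Let $F$ be an optimal transversal.*

*(a) For all $x,x'\in F$, we have $\langle x,x'\rangle\le\min\{|x|^2,|x'|^2\}$.*

*(b) If $S\subset F$, $Y$ is finite, and $(F\setminus S)\cup Y$ meets every $H_j$, then $\operatorname{cost}(S)\le\mathcal E(Y)/2$. In particular, this holds whenever $S\subset\operatorname{co}((F\setminus S)\cup Y)$.*

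*Proof.* (a) Let $x\ne x'$, and let $J$ be the set of $j$ with $F\cap H_j=\{x\}$. By optimality, $J\ne\emptyset$. For $j\in J$ we have $\langle\theta_j,x-x'\rangle>0$. Replacing $x$ by $x+t(x-x')$ with $t>0$ therefore gives another transversal. Letting $t\downarrow0$ shows that $\langle x,x-x'\rangle\ge0$. Now exchange $x$ and $x'$.

(b) Discard the points of $Y$ that lie in no $H_j$, and compare costs. For the last assertion, note that if $H_j$ meets $\operatorname{co}(A)$ then it meets $A$, because $0\notin H_j$. ∎

Call a finite set $F\subset\mathbb R^r\setminus\{0\}$ *economical* if

- **(E1)** $\langle x,x'\rangle\le\min\{|x|^2,|x'|^2\}$ for all $x,x'\in F$;
- **(E2)** $\mathcal E(S)\le2\mathcal E(Y)$ whenever $S\subset F$, $Y$ is finite and $S\subset\operatorname{co}((F\setminus S)\cup Y)$.

Subsets of economical sets are economical. To bound the size of such a set, we show that a group of points is expensive to enclose only if it supplies a large ellipsoid. That ellipsoid then helps to enclose much smaller points. In the next lemma, $Q$ records the ellipsoids that are already available.

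**Lemma 3** (A cheap enclosure or a new ellipsoid). *Let $G$ be a finite nonempty subset of the unit ball of $\mathbb R^r$, and let*
$$\mathcal Z(G):=\Big\{\frac1{|G|}\sum_{\xi\in G}f(\xi)\xi\colon f\colon G\to[-1,1]\Big\}.$$
*Let $\alpha>0$ and $Q\succeq0$. There are a symmetric matrix $0\preceq B\preceq\mathrm{Id}$ and finite sets $Y_1,Y_2$ such that, with $\nu:=1+\operatorname{tr}((\mathrm{Id}+Q)^{-2}B)$:*

*(a) $Bv\in\alpha\mathcal Z(G)$ whenever $|v|\le1$;*

*(b) $\mathcal E(Y_1)+\mathcal E(Y_2)\le C(1+r/\alpha^2)\nu^2$;*

*(c) at least half of the points $\xi\in G$ can be written as $\xi=y_1+y_2+v+Qv$, with $y_i\in\operatorname{co}(Y_i)$ and $|v|^2\le2^{-11}$.*

We use the following theorem of Batson, Spielman and Srivastava [1]. For finitely many vectors $v_j\in\mathbb R^m$, there are weights $s_j\ge0$, at most $4m$ of them nonzero, such that
$$\sum_jv_jv_j^T\preceq\sum_js_jv_jv_j^T\preceq9\sum_jv_jv_j^T.\tag{5}$$

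*Proof of Lemma 3.* The support function of $\mathcal Z(G)$ is $\omega(\phi):=|G|^{-1}\sum_{\xi\in G}|\langle\phi,\xi\rangle|$. For a symmetric matrix $T$, define
$$p(T):=\inf\Big\{\alpha\sum_j|b_j|\omega(\phi_j)+\operatorname{tr}A_2\Big\}.$$
Here the infimum is over finite sums $A_1=\sum_jb_j\phi_j^T$ and matrices $A_2\succeq0$ such that $\langle(A_1+A_2)z,z\rangle\ge\langle Tz,z\rangle$ for all $z$. The function $p$ is finite and sublinear.

Fix $T=(\mathrm{Id}+Q)^{-2}$. By the Hahn–Banach theorem, there is a symmetric $B$ with $\operatorname{tr}(TB)=p(T)$ and $\operatorname{tr}(T'B)\le p(T')$ for all symmetric $T'$. Taking $T'=\pm\phi\phi^T$ gives $0\preceq B\preceq\mathrm{Id}$. Taking $T'=(b\phi^T+\phi b^T)/2$ gives $\langle Bb,\phi\rangle\le\alpha|b|\omega(\phi)$, which is (a).

Since $p(T)<\nu$, we can choose an admissible $A=A_1+A_2$ with
$$\alpha\sum_j|b_j|\omega(\phi_j)+\operatorname{tr}A_2<\nu.\tag{6}$$
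Let $t=2^9$. As $\langle Az,z\rangle\ge0$ for all $z$, the matrix $\Gamma:=(\mathrm{Id}+tA)^{-1}$ exists and is a contraction. For $\xi\in G$, put $z=\Gamma\xi$ and $v=(\mathrm{Id}+Q)^{-1}z$. Then
$$\xi=t\Gamma A_1\xi+t\Gamma A_2\xi+v+Qv,\qquad t|v|^2\le t\langle Az,z\rangle=\langle\xi,z\rangle-|z|^2\le\tfrac14.$$
It remains to enclose the first two terms.

Write $A_2=\sum_i\lambda_ie_ie_i^T$, with orthonormal $e_i$ and $\lambda_i>0$, and set
$$Y_2:=\big\{\pm t\sqrt{\lambda_i\operatorname{tr}A_2}\;\Gamma e_i\big\}.$$
By Cauchy–Schwarz, $\sum_i\sqrt{\lambda_i/\operatorname{tr}A_2}\,|\langle e_i,\xi\rangle|\le1$, so $t\Gamma A_2\xi\in\operatorname{co}(Y_2)$. Moreover, $\mathcal E(Y_2)\le2t^2\nu^2$.

For $A_1$, rescale each pair $(b_j,\phi_j)$, keeping $b_j\phi_j^T$ fixed, so that $\sum_j|b_j|^2\le\nu/\alpha$ and $\sum_j\omega(\phi_j)^2\le\nu/\alpha$. The strict inequality in (6) allows this even if some $\omega(\phi_j)$ vanish. Apply (5) to the vectors $(\phi_j,\omega(\phi_j))\in\mathbb R^{r+1}$. We obtain at most $8r$ vectors $\phi_j'=\sqrt{s_j}\phi_j$ with
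$$\sum_j\phi_j\phi_j^T\preceq\sum_j\phi'_j\phi_j'^T,\qquad\sum_j\omega(\phi_j')^2\le9\nu/\alpha.$$
By the first relation, the matrix with rows $\phi_j^T$ is a contraction times the matrix with rows $\phi_j'^T$. Consequently $A_1=\sum_jb_j'\phi_j'^T$ with $\sum_j|b_j'|^2\le\nu/\alpha$, and so $\sum_j|b_j'|\omega(\phi_j')\le3\nu/\alpha$.

By Markov's inequality, at least half of the $\xi\in G$ satisfy $\sum_j|b_j'||\langle\phi_j',\xi\rangle|\le6\nu/\alpha$. For these $\xi$ we have $t\Gamma A_1\xi\in\operatorname{co}(Y_1)$, where
$$Y_1:=\big\{\pm(6t\nu/\alpha)\,\Gamma b_j'/|b_j'|\colon b_j'\ne0\big\}.$$
Finally, $\mathcal E(Y_1)\le16r(6t\nu/\alpha)^2$. ∎

**Proposition 1** (Size of an economical set). *An economical subset of $\mathbb R^r$ has at most $Cr^2\log(2r)$ points.*

*Proof.* Let $\Lambda$ be the power of two in $[17\sqrt r,34\sqrt r)$. Divide the set into dyadic layers by norm, and group the layers by their exponent modulo $\log_2\Lambda$. It suffices to show that each group has at most $Cr^2$ points.

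Let $F_1,\ldots,F_M$ be the nonempty layers of one group, so that $F_m\subset\{s_m/2<|x|\le s_m\}$ with $s_{m+1}\le s_m/\Lambda$. Put $G_m=F_m/s_m$, $k_m=|F_m|$ and $K=\sum_mk_m$. By (E1),
$$\langle\xi,\xi'\rangle\le\Lambda^{-|l-m|}\qquad(\xi\in G_l,\ \xi'\in G_m).\tag{7}$$

We first claim that
$$k_m\le16r^2,\qquad M\le96r.\tag{8}$$
The first bound is (E2) with $S=F_m$ and $Y=\{\pm s_m\sqrt r\,e_i\colon i\le r\}$. For the second, choose one point from each $G_m$ and let $(g_{lm})$ be their Gram matrix. It has rank at most $r$, trace at least $M/4$, and a nonnegative sum of entries. Since $g_{lm}\ge-1$, (7) gives
$$\frac{M^2}{16r}\le\sum_{l,m}(g_{lm}+g_{lm}^2)\le2\sum_{l,m}\Lambda^{-|l-m|}\le6M.$$
This proves (8).

Let $\eta=2^{-21}$ and $\alpha_m=\sqrt{\eta k_m/r}$, so that $\alpha_m\le4\sqrt r$. Apply Lemma 3 successively to $G_m$, $\alpha_m$ and $Q_m:=B_1+\cdots+B_{m-1}$, obtaining $B_m$ and $\nu_m$. With $P=(\mathrm{Id}+Q_m)^{-1/2}$ we have $0\preceq PB_mP\preceq\mathrm{Id}$, and hence
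$$(\mathrm{Id}+Q_m)^{-1}-(\mathrm{Id}+Q_{m+1})^{-1}=P\big[\mathrm{Id}-(\mathrm{Id}+PB_mP)^{-1}\big]P\succeq\tfrac12P^2B_mP^2.$$
Taking traces and summing over $m$ yields
$$\sum_m\nu_m\le M+2r\le98r.\tag{9}$$

Fix $m$, and consider a point $\xi=y_1+y_2+v+Q_mv$ as in Lemma 3(c). By Lemma 3(a), there are functions $f_l\colon G_l\to[-1,1]$ such that
$$Q_mv=y_0+\sum_{l<m}\frac{\alpha_l}{k_l}\sum_{\xi'\in G_l}(1+f_l(\xi'))\xi',\qquad y_0:=-\sum_{l<m}\frac{\alpha_l}{k_l}\sum_{\xi'\in G_l}\xi'.$$
The point $y_0$ does not depend on $\xi$, and (7) gives $|y_0|^2\le3\sum_l\alpha_l^2=3\eta K/r$. The vector $Q_mv-y_0$ is a nonnegative combination of the points of $s_m^{-1}\bigcup_{l<m}F_l$, with total weight at most
$$2\sum_{l<m}\alpha_l\frac{s_m}{s_l}\le\frac{8\sqrt r}{\Lambda-1}\le\frac12.$$
Therefore
$$s_m\xi\in\operatorname{co}\Big(\bigcup_{l<m}F_l\ \cup\ 8s_m\big(Y_1\cup Y_2\cup\{y_0,v\}\big)\Big).$$

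Apply (E2) to the set $S$ of all these points $s_m\xi$, using one vector $v$ for each of them. Since $\mathcal E(S)\ge k_ms_m^2/8$, we get
$$k_m\le2^{10}\Big[C\Big(1+\frac{r^2}{\eta k_m}\Big)\nu_m^2+\frac{3\eta K}r+2^{-11}k_m\Big].$$
By (8), this implies $k_m\le Cr^2\nu_m^2/k_m+6144\,\eta K/r$, and thus
$$k_m\le Cr\nu_m+6144\,\eta K/r.$$
Summing over $m$ and using (8) and (9), we conclude that $K\le Cr^2+K/2$. ∎

We can now prove the main result of this section. Part (ii) uses Theorem 2(ii) below, whose proof does not depend on Theorem 1.

**Theorem 1** (Number of indices at the right scale). *Let $a_n=\sqrt{\log n}$, $r\ge3$ and $\varepsilon>0$. Consider the triples $(d,\Sigma,u)$ with $\operatorname{rank}\Sigma\le r$ and $u^{(j)}\ge\sqrt{2(1+\varepsilon)}\,\sigma^{(j)}>0$ for all $j$.*

*(i) For every such triple,*
$$\lim_{n\to\infty}\mathbb P\big(N_n\le C(r^2\log r+r/\varepsilon)\mid\bar X_n>a_nu\big)=1.$$

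*(ii) For some such triple,*
$$\lim_{n\to\infty}\mathbb P\big(N_n\ge c(r^2\log r+r/\varepsilon)\mid\bar X_n>a_nu\big)=1.$$

*Proof.* By Lemma 1, it suffices to count the points of an optimal transversal $F$.

**Upper bound.** A point with $|x|^2>4$ costs at least $|x|^2/4$. By Lemma 2, these points of $F$ form an economical set, so there are at most $Cr^2\log r$ of them. Each remaining point lies in a set
$$F^\delta:=\{x\in F\colon\delta/2<\tfrac12|x|^2-1\le\delta\}$$
with $\delta\in\{1,\frac12,\frac14,\ldots\}$ and $\delta\ge\varepsilon$. Write $\hat x=x/|x|$. If $x\in F^\delta\cap H_j$, then $h_j\le2$ and $\langle\theta_j,\hat x\rangle\ge(1+\delta)^{-1/2}$, so that $|\theta_j-\hat x|^2\le\delta$.

Let $b=\min\{r,\lceil8\delta r\rceil\}$, and let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $b$. The variable $|P\hat x|^2$ has mean $b/r$ and second moment $b(b+2)/(r(r+2))\le3(b/r)^2$. By the Paley–Zygmund inequality, we can fix $P$ so that
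$$S:=\{x\in F^\delta\colon|P\hat x|^2\ge b/(2r)\}$$
has at least $|F^\delta|/12$ points.

If $H_j$ meets $S$, then $|P\theta_j|\ge\sqrt{b/(8r)}$. This is trivial for $b=r$, and otherwise follows from the triangle inequality. So $H_j$ meets $Y=\{\pm\sqrt{32r}\,e_i\colon i\le b\}$, where $(e_i)$ is an orthonormal basis of the subspace. Lemma 2(b) gives $\delta|F^\delta|/24\le32rb$, and hence
$$|F^\delta|\le C\max\{r^2,r/\delta\}.$$
The values $\delta\ge1/r$ contribute at most $Cr^2\log r$ points in total, and the other values at most $Cr/\varepsilon$.

**Lower bound of order $r^2\log r$.** Take the example of Theorem 2(ii), and let $I_k$ be its values in (3) for $\kappa=0$. Its construction ensures that every minimizer $k$ of $I_k$ is at least $cr^2\log r$. After $u$ is replaced by $\lambda u$, the values in (3) for $\kappa=1$ are $\lambda^2I_k-k$. For large $\lambda$, the condition on the thresholds holds, and every minimizer of $\lambda^2I_k-k$ over $k\le d$ also minimizes $I_k$.

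**Lower bound of order $r/\varepsilon$.** In view of the previous step, we may assume that $\varepsilon\le1/2$. Let $s=5\sqrt\varepsilon$ and $h=\sqrt{2(1+\varepsilon)}$. Take a maximal $s$-separated subset of the unit sphere in $\mathbb R^3$ as the normals $\theta_j$, and let $h_j=h$. A cap of Euclidean radius $t$ has area $\pi\min\{t^2,4\}$, so there are at least $4/s^2$ normals.

Suppose that $y$ lies in $k\ge2$ of these half-spaces. Their normals lie within distance $t$ of $y/|y|$, where
$$t^2=2-2h/|y|\le|y|^2/h^2-1.$$
Then $t\ge s/2$, and comparing areas gives $ks^2/4\le(t+s/2)^2\le4t^2$. Therefore $\frac12|y|^2-1\ge t^2>k\varepsilon$.

Now place copies of this family in $\lfloor r/3\rfloor$ orthogonal subspaces of $\mathbb R^r$. This gives $d\ge cr/\varepsilon$ half-spaces. By Pythagoras' theorem, a point lying in $k\ge1$ of them costs at least $k\varepsilon$, and strictly more if $k\ge2$. The transversal $\{h\theta_j\colon j\le d\}$ costs $d\varepsilon$. Hence every optimal transversal has $d$ points.

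The larger of the two examples proves (ii). ∎

## 3. Large-scale Count

We now take $a_n\gg\sqrt{\log n}$, so that the cost of a set $Y$ is $\mathcal E(Y)/2$. We prove two theorems. The first is the probabilistic statement.

**Theorem 2** (Number of indices at large scales). *Let $a_n\gg\sqrt{\log n}$ and $r\ge2$. Consider the triples $(d,\Sigma,u)$ with $\operatorname{rank}\Sigma\le r$, positive variances and $u\in(0,\infty)^d$.*

*(i) For every such triple, $\mathbb P(N_n\le Cr^2\log r\mid\bar X_n>a_nu)\to1$.*

*(ii) For some such triple, $\mathbb P(N_n\ge cr^2\log r\mid\bar X_n>a_nu)\to1$.*

The second is the geometric source of the lower bound. It also shows that Proposition 1 is sharp.

**Theorem 3** (Large rigid sets). *For all sufficiently large $r$, there is a finite set $F\subset\mathbb R^r\setminus\{0\}$ with $|F|\ge cr^2\log r$ and the following property. Every finite set $Y$ with $F\subset\operatorname{co}(Y)$ satisfies $\mathcal E(Y)\ge\mathcal E(F)$, with equality only if $Y\setminus\{0\}=F$.*

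*Proof of Theorems 2 and 3.* By Lemma 2, optimal transversals are economical. Theorem 2(i) therefore follows from Lemma 1 and Proposition 1. We next deduce Theorem 2(ii) from Theorem 3, and then prove Theorem 3.

**Passing to finitely many coordinates.** After decreasing $c$, we may assume that $r$ is large. Let $F$ be as in Theorem 3. Enumerate as $H_1,H_2,\ldots$ the half-spaces $\{x\colon\langle w,x\rangle\ge1\}$, $w\in\mathbb Q^r$, that meet $F$. We claim that, for large $d$, every optimal transversal of $H_1,\ldots,H_d$ has at least $|F|$ points. Lemma 1 then gives Theorem 2(ii).

If the claim fails, then for infinitely many $d$ there is an optimal $Y_d$ with $|Y_d|<|F|$. Necessarily $\mathcal E(Y_d)\le\mathcal E(F)$. A subsequential limit $Y$ meets every $H_j$ and satisfies $|Y|<|F|$ and $\mathcal E(Y)\le\mathcal E(F)$. A point of $F\setminus\operatorname{co}(Y)$ would be separated from $Y$ by some $H_j$, so $F\subset\operatorname{co}(Y)$. This contradicts Theorem 3.

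**The random set.** Let $\beta,\gamma\in(0,1/20)$ be small absolute constants, to be fixed at the end. The constants $C$ below do not depend on them, and $r$ is large in terms of them. Put $R=r^\beta$. For each integer $m$ with $1\le2^m\le R$, take a layer of $\lfloor\gamma r^2\rfloor$ uniformly distributed points on the sphere $|x|^2=2^m$, all independent. Call these points $x_1,\ldots,x_K$, and let $F$ be the set they form. They are almost surely distinct, and $\frac12\beta\gamma r^2\log_2r\le K\le r^3$. Write
$$\rho_k:=|x_k|^2\in[1,R],\qquad\rho(S):=\sum_{k\in S}\rho_k.$$

We use three known facts. In the last two, $g$ is a standard Gaussian vector in $\mathbb R^r$.

- *Spherical concentration* [10]. Let $r\ge4$, and let $f$ be a mean-zero function of finitely many independent uniform points of $S^{r-1}$ that is $\lambda$-Lipschitz for the Euclidean product metric. Then $\mathbb Ee^{sf}\le e^{s^2\lambda^2/r}$ for all $s$, and hence $\mathbb P(f>t)\le e^{-rt^2/(4\lambda^2)}$ for $t>0$.
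- *Šidák's inequality* [14]. The probability that $g$ lies in a finite intersection of origin-symmetric slabs is at least the product of the probabilities of the slabs.
- *Talagrand's transportation inequality* [15], applied to the law of $g$ conditioned on a closed set $A$, gives $\mathbb E\operatorname{dist}(g,A)^2\le-2\log\mathbb P(g\in A)$.

Let $\mathcal N$ be a maximal $\frac18$-separated subset of $\mathbb R^r$. It has at most $(1+16t)^r$ points of norm at most $t$. Put
$$\ell(z):=\log\big(100(1+|z|^2)\big),\qquad\ell(V):=\sum_{z\in V}\ell(z).$$
Summing over the shells $t-1\le|z|<t$, for integers $t\geq 1$, gives $\sum_{z\in\mathcal N}e^{-r\ell(z)}\le\sum_{t\ge1}(17t)^r(50t^2)^{-r}\le1$. Hence
$$\sum_{V\subset\mathcal N\text{ finite}}e^{-r\ell(V)}\le e.\tag{10}$$

Fix a finite $V\subset\mathcal N$. It will approximate those points of a competitor $Y$ that help to enclose many points of $F$. Let $w_k$ be the point nearest to $x_k$ in the convex set
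$$W_k:=\{w\colon|\langle w,z\rangle|\le\rho_k/8\text{ for all }z\in V\}.$$
Then $w_k$ is an odd, $1$-Lipschitz function of $x_k$, and $|w_k|\le|x_k|$. We prove three estimates for these test vectors. Each fails with probability at most $o(1)e^{-r\ell(V)}$ as $r\to\infty$, uniformly in $V$. By (10), with probability tending to one they hold for all $V$ at once.

**First estimate: the loss from projecting.** We claim that
$$\sum_k\big(\rho_k-\langle w_k,x_k\rangle\big)\le C\gamma\,\mathcal E(V)+16R\,\ell(V).\tag{11}$$
This is trivial for $V=\emptyset$, so let $V\neq\emptyset$. With $\zeta=x_k-w_k$, we have $\langle\zeta,w\rangle\le\langle\zeta,w_k\rangle$ for all $w\in W_k$. Thus
$$|x_k-w/2|^2\ge2\langle\zeta,x_k-w/2\rangle-|\zeta|^2\ge\langle\zeta,x_k\rangle.$$
So the left side of (11) is at most $\Psi^2:=\sum_k\operatorname{dist}(x_k,W_k/2)^2$.

Let $\mu=\mathbb E|g|\ge\sqrt r/2$ and $\psi(s)=-\log\mathbb P(|g^{(1)}|\le\sqrt s/32)$. We can realize $x_k$ as the conditional expectation of $\sqrt{\rho_k}\,g/\mu$ given $g/|g|$. The squared distance to a convex set is a convex function. The inequalities of Jensen, Talagrand and Šidák therefore give
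$$\mathbb E\operatorname{dist}(x_k,W_k/2)^2\le\frac{\rho_k}{\mu^2}\,\mathbb E\operatorname{dist}\Big(g,\frac{\mu W_k}{2\sqrt{\rho_k}}\Big)^2\le\frac{8\rho_k}r\sum_{z\in V\setminus\{0\}}\psi\Big(\frac{r\rho_k}{|z|^2}\Big).$$
Put $s_{m,z}=2^mr/|z|^2$. Since $s\psi(s)\le C\min\{\sqrt s,1/s\}$,
$$\mathbb E\Psi^2\le8\gamma\sum_{z\in V\setminus\{0\}}|z|^2\sum_{m\in\mathbb Z}s_{m,z}\psi(s_{m,z})\le C\gamma\,\mathcal E(V).$$
This bound does not grow with the number of layers, which is why we gain the factor $\log r$.

The function $\Psi$ is $\sqrt R$-Lipschitz in the directions $x_k/|x_k|$. Hence $\Psi\le\mathbb E\Psi+\sqrt{8R\ell(V)}$, except with probability at most $e^{-2r\ell(V)}$. As $\ell(V)\ge\log100$, this proves the claim.

**Second estimate: inner products.** Call $k$ *spoiled* if it has a *witness* $k'\ne k$ with
$$\max\{|\langle w_k,x_{k'}\rangle|,|\langle w_k,w_{k'}\rangle|\}>1/32.$$
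We claim that at most $2^{16}R^2\ell(V)$ indices are spoiled.

Suppose that $J$ indices are spoiled. Choosing one witness for each and splitting the indices at random into two classes, we see that there is a set $A$ of $\lceil J/4\rceil$ indices, each with a witness outside $A$.

Fix $A$ and condition on the points outside $A$. The events that the individual $k\in A$ have a witness outside $A$ are then independent. Each inner product involved is an odd, $R$-Lipschitz function of $x_k/|x_k|$, so each event has probability at most $4Ke^{-r/(2^{12}R^2)}$. Summing over $A$, the probability that at least $J$ indices are spoiled is at most
$$\big(4K^2e^{-r/(2^{12}R^2)}\big)^{\lceil J/4\rceil}\le e^{-Jr/(2^{15}R^2)}.$$
Taking $J=\lfloor2^{16}R^2\ell(V)\rfloor+1$ proves the claim, because $R^2=o(r)$.

**Third estimate: short sums.** Call a set $S$ of at most $4\sqrt r$ indices *bad* if, for some choice of signs,
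$$\Big|\sum_{k\in S}\pm w_k\Big|^2>\tfrac32\rho(S).$$
We claim that every family of pairwise disjoint bad sets has at most $200\ell(V)$ members.

Fix $S$ and the signs. Add the vectors one at a time, and stop when the squared norm of the partial sum first exceeds $\frac32\rho(S)$. If $v$ is the partial sum before $\pm w_k$ is added, the cross term is $\pm2\langle w_k,v\rangle$. Given the past, this term has mean zero, and its squared Lipschitz constant in $x_k/|x_k|$ is at most $6\rho_k\rho(S)$. The sum $M$ of the cross terms up to the stopping time therefore satisfies $\mathbb Ee^{sM}\le e^{6s^2\rho(S)^2/r}$. If the level is exceeded, then $M>\rho(S)/2$, which has probability at most $e^{-r/96}$.

There are at most $(2K+1)^{4\sqrt r}=e^{o(r)}$ signed sets. By independence, the probability that there are $J$ disjoint bad sets is at most $e^{-Jr/100}$. Taking $J=\lfloor200\ell(V)\rfloor+1$ proves the claim.

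**Pruning the test vectors.** Fix a realization of $F$ for which the three estimates hold for every $V$. The rest of the proof is deterministic.

Given $V$ and $L\in[R^3,\sqrt r]$, choose a maximal disjoint family among the bad sets with $\rho(S)\le4L$. Redefine $w_k=0$ if $k$ belongs to one of these sets or is spoiled. The resulting vectors have the following properties.

- **(W1)** $|w_k|^2\le\rho_k$, and $|\langle w_k,z\rangle|\le\rho_k/8$ for all $z\in V$.
- **(W2)** $|\langle w_k,x_{k'}\rangle|\le1/32$ and $|\langle w_k,w_{k'}\rangle|\le1/32$ for all $k\ne k'$.
- **(W3)** $\Delta:=\sum_k(\rho_k-\langle w_k,x_k\rangle)\le C\gamma\,\mathcal E(V)+CL\,\ell(V)$.
- **(W4)** If $|q_k|\le1/2$ for all $k$ and $\sum_k\rho_k|q_k|\le L$, then $|\sum_kq_kw_k|^2\le\frac34\sum_k\rho_k|q_k|$.

The first two are immediate. The third follows from (11), since the redefined indices have total weight at most $(800L+2^{16}R^3)\ell(V)$.

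For (W4), we may assume that $q$ vanishes at the redefined indices. A vector $t$ with entries in $[0,1]$ is an average of indicators of sets of size at most $\lceil\sum_kt_k\rceil$. Applying this in each layer, we find a random subset $S$ of the support of $q$ with $\mathbb P(k\in S)=2|q_k|$ and
$$|S|\le\rho(S)\le2L+2R\le4L.$$
By maximality of the removed family, $S$ is never bad. Jensen's inequality gives
$$\Big|\sum_kq_kw_k\Big|^2\le\tfrac14\,\mathbb E\Big|\sum_{k\in S}\operatorname{sign}(q_k)w_k\Big|^2\le\tfrac38\,\mathbb E\rho(S)=\tfrac34\sum_k\rho_k|q_k|.$$

**The defect of a competitor.** Let $F\subset\operatorname{co}(Y)$. We may assume that $0\in Y$, and write $x_k=\sum_{y\in Y}p_{ky}\,y$ with probability vectors $p_k=(p_{ky})_{y\in Y}$.

For each $y$ such that $p_{ky}>1/2$ for some $k$, choose one such $k$ and call it the *leader* of $y$. Call the pair $(k,y)$ *leading*, and call any other index $k'$ with $p_{k'y}>1/2$ a *follower* of $k$. Define
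$$q_k:=\begin{cases}p_k-p_{k^*}&\text{if }k\text{ is a follower of }k^*,\\ p_k&\text{otherwise.}\end{cases}$$
For a follower, the positive and negative parts of $q_k$ each have mass less than $1/2$. Thus $\sum_y|q_{ky}|\le1$ for every $k$, and $|q_{ky}|\le1/2$ unless $(k,y)$ is leading.

Let $\tau_y=\rho_kp_{ky}$ if $y$ has leader $k$, and $\tau_y=0$ if $y$ has no leader. Put
$$D:=\mathcal E(F)-\sum_y\tau_y,\qquad m_y:=\sum_{k\colon(k,y)\text{ not leading}}\rho_k|q_{ky}|.$$
Then $0\le\sum_ym_y\le D$. There are at most $D$ followers, since every $\rho_k\ge1$. If $D=0$, then every $k$ is a leader with $p_{ky}=1$, so that $F\subset Y$. Theorem 3 therefore follows once we show that
$$\mathcal E(Y)-\mathcal E(F)\ge D/16.\tag{12}$$

**Choosing the heavy points.** Let $b(L)=\#\{y\colon m_y>L\}$ and
$$\lambda:=\int_{R^3}^{\sqrt r}\frac{dL}{L\log L}=\log\frac1{6\beta}.$$
Since $\int_0^\infty b(L)\,dL\le D$, there is an $L\in[R^3,\sqrt r]$ with
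$$b(L)\,L\log L\le D/\lambda.\tag{13}$$
Fix this $L$. Call $y$ *heavy* if $m_y>L$, and *light* otherwise. Let $\mathcal E_h$ be the sum of $|y|^2$ over the heavy points. Form $V$ by choosing, for each heavy $y$, a point $z\in\mathcal N$ with $|z-y|\le1/8$. As $L\ge200$ for large $r$,
$$|z|^2\le2|y|^2+1,\qquad\ell(z)\le\log\big(200(1+|y|^2)\big)\le3\log L+|y|^2/L^2.$$
Together with $b(L)\le D$ and (13), this gives
$$\mathcal E(V)\le2\mathcal E_h+D,\qquad L\,\ell(V)\le3D/\lambda+\mathcal E_h/L.$$
Take the pruned vectors $w_k$ for this $V$ and $L$. By (W3),
$$\Delta\le C\big(\gamma+\lambda^{-1}+R^{-3}\big)(\mathcal E_h+D)\le(\mathcal E_h+D)/32,\tag{14}$$
where we now fix $\beta$ and $\gamma$ small enough and take $r$ large.

**Comparing costs.** Let $v_y:=\sum_kq_{ky}w_k$. The sum $\sum_yq_{ky}\,y$ equals $x_k-x_{k^*}$ if $k$ is a follower of $k^*$, and equals $x_k$ otherwise. By (W2),
$$\sum_y\langle y,v_y\rangle\ge\mathcal E(F)-\Delta-D/32.\tag{15}$$

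Suppose that $y$ is light. Split $v_y$ into its leading term, if there is one, and the rest. By (W1), the leading term has squared norm at most $\tau_y$. By (W4), the rest has squared norm at most $\frac34m_y$. By (W2), twice their inner product is at most $m_y/16$. Hence
$$2\langle y,v_y\rangle\le|y|^2+|v_y|^2\le|y|^2+\tau_y+\tfrac{13}{16}m_y.$$

Suppose that $y$ is heavy. Then (W1) gives $|\langle w_k,y\rangle|\le\rho_k/8+|w_k|/8\le\rho_k/4$ for every $k$. Hence
$$2\langle y,v_y\rangle\le\tfrac12(\tau_y+m_y)\le\tau_y+\tfrac{13}{16}m_y.$$

Summing over all $y$, we obtain
$$2\sum_y\langle y,v_y\rangle\le\mathcal E(Y)-\mathcal E_h+\mathcal E(F)-\tfrac3{16}D.$$
Combining this with (15) and then (14) yields
$$\mathcal E(Y)-\mathcal E(F)\ge\mathcal E_h+D/8-2\Delta\ge D/16.$$
This is (12), and both theorems follow. ∎
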